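# Collapsibility onto Arbitrary Statistics via Minimal Separators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Summing over variables is only one way to reduce a contingency table. One may also pool categories, skip questions according to earlier answers, or replace responses by scores. We determine exactly which reductions commute with maximum likelihood estimation in a hierarchical log-linear model. A graphical model is collapsible onto a statistic if and only if, wherever the statistic responds to two non-adjacent variables, it records a minimal separator between them and treats the two sides separately. Every target statistic has a unique minimal collapsible refinement, which is always a two-phase design and, in graphical models, can be computed in polynomial time. We also classify all collapsible statistics of Gaussian graphical models.

## 1. Introduction

A model is collapsible onto a set of variables when fitting and marginalizing can be carried out in either order. Asmussen & Edwards (1983) characterized such sets for hierarchical log-linear models, and Frydenberg (1990) did so for mixed graphical models. Madigan & Mosurski (1990) asked for the smallest collapsible set containing a target, and Wang et al. (2011) proved its uniqueness for general graphs. Recently, Heng et al. (2025) showed that it is enough for a set to contain one minimal separator for each of its non-adjacent pairs, and derived their Close Minimal Separator Absorption (CMSA) algorithm from this fact.

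Throughout this literature, a variable is either kept in full for every unit or discarded. Suppose, however, that the target is a composite score, or the joint distribution of two symptoms among patients with a given disease. Must the whole minimal collapsible set be measured on everybody? More generally, onto which *statistics* is a model collapsible, and is there a smallest one for a given target?

Such statistics turn out to be the cuts of Barndorff-Nielsen (1978). Barndorff-Nielsen & Koudou (1995) gave analytic conditions for cuts in natural exponential families, and Ip & Wang (n.d.) obtained cuts from parameterizations of the multinomial distribution. Wermuth & Cox (1998) and Jackson et al. (2008) studied the merging of categories guided by the data. To our knowledge, the cuts of a general hierarchical or graphical model have been classified only among its margins.

In this note we classify all of them. Theorem 1 extends the criteria of Asmussen & Edwards (1983) and Heng et al. (2025) from margins to arbitrary partitions of the cells. Theorems 2 and 3 solve the problem of Madigan & Mosurski (1990) for an arbitrary target, by absorbing separators one stratum at a time. Theorem 4 treats Gaussian models, assuming only that the statistic is measurable. The main tool in the discrete case is unique factorization of the polynomials that give the probabilities of the pooled cells.

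## 2. Hierarchical log-linear models and statistics

Let $V$ be a set of $n$ variables, where $v$ has a finite set $\mathcal I_v$ of at least two levels. Write $\mathcal I_A=\prod_{v\in A}\mathcal I_v$, and call $x\in\mathcal I_V$ a cell. Fix a generating class covering $V$, and call any subset of a generator a *face*. Let $\Lambda$ be the linear span of the functions that depend only on $x_c$ for some face $c$. The hierarchical model $\mathcal L$ consists of the positive probabilities $p$ with $\log p\in\Lambda$.

The edges of the interaction graph $G$ are the faces of size two. We write $G_A$ for an induced subgraph and $N_G(D)$ for the set of neighbours of $D$ outside $D$. A set $S$ is a minimal $uv$-separator if and only if $u$ and $v$ lie in different components of $G_{V\setminus S}$, both with neighbour set $S$. A vertex is simplicial if its neighbour set is complete, and $B^\circ$ denotes the set of non-simplicial vertices of $G_B$. A minimal non-face is either a non-adjacent pair or a complete set of size at least three. The model is graphical when only the first kind occurs.

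The *$J$-slice* through $x$ consists of the cells that agree with $x$ outside $J$. A function has a *$J$-interaction* on this slice if its alternating sum over some $2\times\cdots\times2$ subtable of the slice is non-zero. By the usual expansion into interaction terms, members of $\Lambda$ have no $J$-interaction for any non-face $J$. Conversely, a function with no $J$-interaction for any minimal non-face $J$ belongs to $\Lambda$.

A *statistic* is any function $T$ of the cell. Its *classes* are the sets $[x]=\{x':T(x')=T(x)\}$, and statistics with the same classes are identified. We say that $T'$ *refines* $T$ if $T$ is a function of $T'$.

## 3. Identifying minimal collapsible statistics

### 3.1. Collapsibility onto a statistic

For a table with positive entries, the maximum likelihood estimate $\hat p$ is the unique member of $\mathcal L$ under which every $f\in\Lambda$ has its empirical mean. It depends smoothly on the table. We call $\mathcal L$ *collapsible onto $T$* if the law of $T$ under $\hat p$ depends on the table only through the counts of $T$. For brevity, we then also call $T$ collapsible. Define the class average
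$$\bar p(x)=\frac1{|[x]|}\sum_{x'\in[x]}p(x').$$

**Lemma 1.** *The following are equivalent:*

*(a) $\mathcal L$ is collapsible onto $T$;*

*(b) $\bar p\in\mathcal L$ for every $p\in\mathcal L$;*

*(c) $T$ is a cut: for $p,q\in\mathcal L$, the law of $T$ under $p$ and the conditional law given $T$ under $q$ combine to a member of $\mathcal L$.*

*Proof.* Assume (a), which extends to positive real tables by scaling and continuity. Fix $q\in\mathcal L$. In $L^2(q)$, let $\Pi$ be the orthogonal projection onto $\Lambda$, and let $E$ be conditional expectation given $T$. If $Eg=0$, the tables $q(1+\epsilon g)$ all have the same counts of $T$. Differentiating the likelihood equations shows that the derivative of $\log\hat p$ at $\epsilon=0$ is $\Pi g$, so (a) gives $E\Pi g=0$. Hence $E\Pi=E\Pi E$ is self-adjoint, $E\Pi=\Pi E$, and $E\Lambda\subseteq\Lambda$.

For $p\in\mathcal L$, apply this to each $q_t\propto p^t$. The derivative in $t$ of the logarithm of the class average of $p^t$ is $E_{q_t}(\log p\mid T)$, so
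$$\log\bar p=\int_0^1E_{q_t}(\log p\mid T)\,dt\in\Lambda .$$
This proves (b). The combined law in (c) is $q\bar p/\bar q$, so (b) implies (c).

Under (c), the marginal likelihood of $T$ and the conditional likelihood can be maximized separately. Since $\hat p$ is unique, its law of $T$ is the unique maximizer of the marginal likelihood, which involves only the counts of $T$. This proves (a). ∎

For $T=x_B$, condition (b) is the classical definition of a collapsible set. We use two known criteria:

- $B$ is collapsible if and only if $N_G(D)$ is a face for every component $D$ of $G_{V\setminus B}$ (Asmussen & Edwards, 1983, Theorem 2.3).
- In a graphical model, $B$ is collapsible if and only if it contains at least one minimal separator of each of its non-adjacent pairs. It then contains all of them (Heng et al., 2025, §3.2).

Averaging over the classes of $x_B$ and then over those of $x_{B'}$ amounts to averaging over those of $x_{B\cap B'}$. By (b), every $A\subseteq V$ therefore has a smallest collapsible superset $h(A)$. In the same spirit, a *minimal collapsible statistic* for a target $T_0$ is a collapsible refinement of $T_0$ that is a function of every other one.

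### 3.2. Characterization via minimal separators

We need counterparts, for a statistic, of containing a non-face and of containing a separator.

**Definition 1.** A statistic $T$ *couples* $J$ at $x$ if the indicator of some class has a $J$-interaction on the $J$-slice through $x$. A variable $v$ is *active* at $x$ if $T$ can be changed by changing $x_v$ alone. The *revealed set* $B(x)$ consists of the variables that are constant on $[x]$.

If $u$ and $v$ are both active at $x$, the indicator of $[x]$ has an alternating sum of at least one, so $T$ couples $\{u,v\}$ at $x$. Conversely, if $T$ couples $\{u,v\}$, the slice has a non-constant row and a non-constant column, and both variables are active where these cross. Revealed variables are active. Coupling and activity are inherited by refinements.

**Definition 2.** Let $S$ be a minimal $uv$-separator, let $C$ be the component of $G_{V\setminus S}$ containing $u$, and let $R=V\setminus(C\cup S)$. The statistic $T$ *splits along $S$ at $x$* if the stratum $\{x':x'_S=x_S\}$ is a union of classes, and on this stratum $T$ has the form $(T_1(x'_C),T_2(x'_R))$.

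Introduce an indeterminate $\theta_{c,i}$ for each non-empty face $c$ and each $i\in\mathcal I_c$, and put
$$Z_x=\frac1{|[x]|}\sum_{x'\in[x]}\ \prod_c\theta_{c,x'_c}.$$
For positive $\theta$, the function $x\mapsto Z_x(\theta)$ is proportional to $\bar p$ for some $p\in\mathcal L$. Moreover, $Z_x=Z_{x'}$ as polynomials if and only if $[x]=[x']$.

Suppose that $Z_x$ is written as a product of polynomials. It is homogeneous of degree one in the indeterminates of each face $c$. These therefore occur in exactly one factor, which we call the *owner* of $c$. Each monomial of the owner contains exactly one $\theta_{c,i}$, and so *records* levels $i$ for $c$. As the factors share no indeterminates, the monomials of $Z_x$ are precisely the products of one monomial from each factor. This has two consequences.

(P1) The class $[x]$ is the Cartesian product, over the factors, of the sets of level vectors that they record for the vertices they own.

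(P2) If two faces containing a vertex $z$ have different owners, every monomial of either owner records the level $x_z$ for $z$. In particular, $z\in B(x)$.

For (P2), note that the two monomials can be chosen independently and must always agree about $z$.

**Lemma 2.** *Suppose that, for every $p\in\mathcal L$, the function $\log\bar p$ has no interaction for any non-adjacent pair. If $T$ couples a non-adjacent pair $\{u,v\}$ at $x$, then it splits at $x$ along every minimal $uv$-separator.*

*Proof.* Take $S,C,R$ as in Definition 2, and index the cells of the stratum by $(y,w)\in\mathcal I_C\times\mathcal I_R$. By hypothesis, $\log\bar p$ is a sum of functions on complete sets, so it is additive in $y$ and $w$. The $2\times2$ minors of the matrix $(Z_{yw})$ thus vanish for positive $\theta$, and hence identically.

Divide one column by the greatest common divisor of its entries to obtain polynomials $F_y$. Every column is a multiple of $(F_y)$ by a rational function. In lowest terms, its denominator divides every $F_y$ and so is constant. Therefore
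$$Z_{yw}=F_y\,F'_w \tag{1}$$
with polynomial factors, which we scale to equal one at $\theta\equiv1$. For each face, the degrees of $F_y$ and $F'_w$ in its indeterminates sum to one for all $y,w$. So whether the row factor $F_y$ or the column factor $F'_w$ owns it does not depend on $(y,w)$.

Suppose that two faces containing $z$ have different owners. By (P2), the level of $z$ in the cell $(y,w)$ can be read from $F_y$ alone and also from $F'_w$ alone. It is thus constant on the stratum, which forces $z\in S$. It follows that all faces meeting a given component of $G_{V\setminus S}$ have the same owner.

Since $T$ couples $\{u,v\}$, there are cells $(y,w)$ and $(y',w)$ that differ only at $u$ and lie in different classes. Suppose that the column factor owned $u$. The two cells would agree on the vertices owned by the row factor, and the remaining levels of each would be recorded by $F'_w$. By (P1) they would lie in one class. Hence the row factor owns all faces meeting $C$. Likewise, the column factor owns all faces meeting the component of $v$.

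Every $z\in S$ has edges to both components, so by (P2) it is revealed at every cell of the stratum. The stratum is therefore a union of classes. Finally, the factors in (1) have disjoint indeterminates, so $Z_{yw}=Z_{y'w'}$ if and only if $F_y=F_{y'}$ and $F'_w=F'_{w'}$. Take $T_1(y)=F_y$ and $T_2(w)=F'_w$. ∎

**Lemma 3.** *Let $T$ be collapsible. Then every revealed set $B(x)$ is collapsible. If $T$ couples at $x$ a minimal non-face $J$ with $|J|\ge3$, then $J\subseteq B(x)$.*

*Proof.* For an irreducible polynomial $P$, let $\nu_P(x)\in\{0,1\}$ be its multiplicity in $Z_x$. Consider a $2\times\cdots\times2$ subtable in a slice of a non-face. By Lemma 1(b), the product of the $Z_x$ over its even corners equals the product over its odd corners. Unique factorization now gives
$$\nu_P\in\Lambda. \tag{2}$$

Let $D$ be a component of $G_{V\setminus B(x)}$. By (P2), a single irreducible factor $P$ of $Z_x$ owns all faces meeting $D$. It owns an edge at each $z\in N_G(D)$, where it records only the level $x_z$. Thus $\nu_P(x')=1$ implies that $x'$ agrees with $x$ on $N_G(D)$. If $N_G(D)$ is non-empty, $\nu_P$ is the indicator of a single cell on the $N_G(D)$-slice through $x$, and so has an interaction there. By (2), $N_G(D)$ is a face. Hence $B(x)$ is collapsible.

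Now consider the $J$-slice through $x$, and let $\Gamma$ be the set of its cells $x'$ with $J\subseteq B(x')$. Take $x'$ in the slice but outside $\Gamma$. As $J$ is complete, $J\subseteq D\cup N_G(D)$ for some component $D$ of $G_{V\setminus B(x')}$. Let $P$ be the corresponding factor of $Z_{x'}$. A cell $x''$ of the slice with $\nu_P(x'')=1$ agrees with $x'$ outside $D$, and its levels on the vertices owned by $P$ are recorded by $P$. By (P1), $x''\in[x']$. So the indicator of $[x']$ equals $\nu_P$ on the slice, and has no $J$-interaction there. Since $T$ couples $J$, it follows that $\Gamma\ne\emptyset$.

Take $x'\in\Gamma$ and $z\in J$, and let $\ell$ be the $\{z\}$-slice through $x'$. The set $c=J\setminus\{z\}$ is a face, so we may take $P=\theta_{c,x'_c}$. On the $J$-slice, $\nu_P$ is the indicator of $\Gamma\cap\ell$ plus indicators of classes of the kind just considered. By (2), the indicator of $\Gamma\cap\ell$ has no $J$-interaction. A function supported on $\ell$ has this property only if it is constant on $\ell$, so $\ell\subseteq\Gamma$. As $x'$ and $z$ were arbitrary, $\Gamma$ is the whole slice. ∎

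These necessary conditions are also sufficient.

**Theorem 1.** *A hierarchical model $\mathcal L$ is collapsible onto a statistic $T$ if and only if the following hold whenever $T$ couples a minimal non-face $J$ at a cell $x$:*

*(i) if $J=\{u,v\}$, then $T$ splits at $x$ along at least one minimal $uv$-separator;*

*(ii) if $|J|\ge3$, then $h(J)\subseteq B(x)$.*

*In that case, (i) holds for every minimal $uv$-separator, and in (ii) we have $h(J)\subseteq B(x')$ for every $x'$ that agrees with $x$ on $h(J)\setminus J$.*

*Proof.* Necessity follows from Lemmas 1–3. For sufficiency we verify Lemma 1(b). The function $\log\bar p$ is a linear combination of class indicators, so it can have a $J$-interaction only where $T$ couples $J$.

Let $J=\{u,v\}$ be coupled at $x$. The stratum supplied by (i) contains the $J$-slice. On this stratum $p$ is a function of $x_C$ times a function of $x_R$, and the classes are those of $(T_1,T_2)$. So $\bar p$ factorizes in the same way, and $\log\bar p$ has no $J$-interaction. Lemma 2 now applies, and (i) holds for every minimal separator.

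Next let $J$ be coupled at $x$ with $|J|\ge3$, and put $H=h(J)$. For each component $D$ of $G_{V\setminus H}$, the set $S_D=N_G(D)$ is a face, so we can choose $v_D\in J\setminus S_D$. Let $D'$ be the component of $G_{V\setminus S_D}$ containing $v_D$. The set $D'\cup N_G(D')$ contains the complete set $J$. It is collapsible, because the components of its complement have their neighbours in $N_G(D')\subseteq S_D$. It therefore contains $H\supseteq S_D$, so $N_G(D')=S_D$. Thus $S_D$ is a minimal $uv_D$-separator for every $u\in D$. Since revealed variables are active, we obtain:

(∗) If $H\subseteq B(x')$ and some $u\in D$ is active at $x'$, then $T$ splits along $S_D$ at $x'$, with $C=D$.

Let $\Omega$ be the set of cells agreeing with $x$ on $H\setminus J$. By (ii), $H$ is revealed throughout the $J$-slice through $x$. Every cell of $\Omega$ is reached from that slice by changing variables outside $H$ one at a time. Changing $u\in D$ either preserves the class or, by (∗), preserves its projection onto $V\setminus D$. Hence $H$ is revealed throughout $\Omega$, as asserted.

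For each $D$ and $s\in\mathcal I_{S_D}$, define a partition of $\mathcal I_D$. If a vertex of $D$ is active at some cell of $\Omega$ with levels $s$ on $S_D$, use the classes of the statistic $T_1$ given by (∗). Otherwise use a single block. In either case, changing the levels on $D$ within their block preserves the class of a cell of $\Omega$, and cells of $\Omega$ in one class have the same blocks. So the class of $x'\in\Omega$ is $\{x'_H\}$ times the product of its blocks.

Every face lies in $H$ or in some $D\cup S_D$. Therefore $p(x')=\phi(x'_H)\prod_D\phi_D(x'_D,x'_{S_D})$ with $\log\phi\in\Lambda$. On $\Omega$, the function $\bar p$ has the same form, with each $\phi_D$ replaced by its block average. That average does not involve $v_D\in J$, so $\log\bar p$ has no $J$-interaction on the slice. ∎

**Remark 1.** For graphical models, condition (ii) is vacuous. If moreover $T=x_B$, the coupled pairs are those in $B$, and splitting along $S$ means $S\subseteq B$. This recovers Theorem 1 of Heng et al. (2025). Collapsible statistics can, however, be quite unlike margins. In the binary model $[12][13][23]$, the statistic $(x_1+x_2,\,x_2+x_3)\bmod 2$ does not couple $\{1,2,3\}$. It is therefore collapsible, although it depends on every variable and reveals none.

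### 3.3. Stratified separator absorption algorithm

Let the target $T_0$ be a function of $x_A$, with $A\neq\emptyset$, and call $a\in\mathcal I_A$ a *context*. A *two-phase statistic* has the form
$$T(x)=\big(\pi(x_A),\ x_{O(x_A)}\big), \tag{3}$$
where $O(a)\subseteq V\setminus A$ depends on $a$ only through $\pi(a)$. One first records a summary of the target variables, and this decides which further variables are measured. The variables active at a context $a$ are those in $O(a)$ and those active for $\pi$. Coupling also depends only on the context, because permuting the levels of a variable outside $A$ permutes the classes.

We use two updates of $(\pi,O)$. In both, the updated contexts receive new labels, distinct from those of the other contexts, which are left unchanged.

To *absorb a separator $S$ at $a$*, take $C,R$ as in Definition 2 and put $s=a_{S\cap A}$. Write the contexts with these levels as $(b,s,d)$, where $b\in\mathcal I_{C\cap A}$ and $d\in\mathcal I_{R\cap A}$. For all of them, set
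$$
\begin{aligned}
\pi^{\rm new}(b,s,d)&=\big(s,\ \pi(b,s,\cdot),\ \pi(\cdot,s,d)\big),\\
O^{\rm new}(b,s,d)&=(S\setminus A)\ \cup\ \bigcup_{d'}\{O(b,s,d')\cap C\}\ \cup\ \bigcup_{b'}\{O(b',s,d)\cap R\}.
\end{aligned}\tag{4}
$$

To *absorb $H=h(J)$ at $a$*, take every context $a'$ that agrees with $a$ on $(H\setminus J)\cap A$. Append $a'_{H\cap A}$ to its label, and add $H\setminus A$ to $O(a')$.

As in CMSA, one separator per pair is enough. We use the minimal $uv$-separator $S^u_{uv}$ contained in $N_G(u)$, which can be found in linear time (Takata, 2010).

> **Algorithm 1.** Stratified separator absorption.
>
> *Input:* a hierarchical model $\mathcal L$ and a target $T_0$, tabulated on $\mathcal I_A$.
>
> *Output:* the minimal collapsible statistic for $T_0$, in the form (3).
>
> 1. Set $\pi:=T_0$, and $O(a):=\emptyset$ for all $a$.
> 2. Apply the following steps until neither can refine the current statistic further.
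>    - If non-adjacent $u,v$ are active at a context $a$, absorb $S^u_{uv}$ at $a$.
>    - If a minimal non-face $J$ with $|J|\ge3$ is coupled at $a$, absorb $h(J)$ at $a$.
> 3. Return $(\pi,O)$.

**Example 1.** Consider the binary graphical model on the path $1-2-3-4$ together with a vertex $0$ adjacent to all four. Regard $x_0$ as a disease indicator. The target records $x_0$ and, only when $x_0=1$, the pair $(x_1,x_4)$. Here $A=\{0,1,4\}$ and $h(A)=V$, so no variable can be summed out.

The algorithm absorbs $\{0,2\}$ for the pair $(1,4)$ and then $\{0,3\}$ for the pair $(2,4)$, both in the stratum $x_0=1$. It then stops. Thus nothing further need be measured on units with $x_0=0$.

Now subdivide the edge $2-3$ by a new vertex $5$, not adjacent to $0$. The algorithm absorbs $\{0,2\}$ and $\{0,5\}$ in the stratum $x_0=1$. The pair $(5,4)$ then has close separator $\{2,3\}$, which does not contain $0$, so (4) affects every context. The output is $(T_0,x_2,x_3,x_5)$. The variables $2,3,5$ must now be recorded for all units, while $1$ and $4$ are still needed only when $x_0=1$.

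**Theorem 2.** *In any hierarchical model, every target $T_0(x_A)$ has a unique minimal collapsible statistic. It has the two-phase form (3), and Algorithm 1 returns it whatever the order of the updates.*

*Proof.* Both updates keep $O$ a function of $\pi$. To interpret (4), view the current statistic $T$ on a stratum of $S$ as a matrix with rows indexed by $\mathcal I_C$ and columns by $\mathcal I_R$. Two rows with target levels $b,b'$ are identical exactly when $\pi(b,s,\cdot)=\pi(b',s,\cdot)$ and their indices agree on $\bigcup_{d'}\{O(b,s,d')\cap C\}$. The analogous statement holds for columns.

On each stratum with $x_{S\cap A}=s$, the new statistic therefore records $x_S$ and the entire row and column of this matrix through $x$. It refines $T$, and it splits along $S$ on these strata.

Let $T^*$ be any collapsible refinement of $T$. Each of these strata contains a cell at which $T$, and hence $T^*$, couples $\{u,v\}$. By Theorem 1, $T^*$ splits there, say as $(T_1^*,T_2^*)$. Indices with the same value of $T_1^*$ give identical rows of $T$, and likewise for $T_2^*$ and columns. So $T^*$ refines the new statistic. For the second update, the same conclusion follows from the last assertion of Theorem 1.

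By induction, every collapsible refinement of $T_0$ refines every statistic produced. There are finitely many partitions, so the algorithm stops. Its output then satisfies (i) and (ii) of Theorem 1 and is collapsible. ∎

**Theorem 3.** *For a graphical model, Algorithm 1 makes fewer than $kn$ proper updates and can be run in $O(k^2n^4)$ time, where $k=|\mathcal I_A|$.*

*Proof.* Each proper update increases the number of classes of $\pi$ plus $\sum_a|O(a)|$, a positive integer that is at most $kn$. All close separators and their components can be computed beforehand in $O(n^4)$ time. For a fixed pair $(u,v)$, the matrices $\pi(\cdot,s,\cdot)$ have $k$ entries in total. Radix sorting their rows and columns and forming the unions evaluates (4) for all $s$ in $O(kn)$ time. The active variables are found within the same bound. Hence $O(kn^3)$ time suffices to find a proper update or to verify that none exists. ∎

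The cost is thus polynomial in the size of the input, although the full table has at least $2^n$ cells. For two common kinds of target, the answer is explicit.

**Corollary 1.** *(a) In any hierarchical model, the minimal collapsible statistic for $x_A$ is $x_{h(A)}$.*

*(b) In a graphical model, let $T_0=(\varphi_v(x_v))_{v\in A}$ pool categories, with no $\varphi_v$ constant, and let $B=h(A)$. The minimal collapsible statistic is $(T_0,x_{B^\circ})$.*

*Proof.* (a) For a collapsible refinement of $x_A$, each $B(x)$ contains $A$ and is collapsible by Lemma 3. So it contains $h(A)$.

(b) Given a collapsible refinement of $T_0$, let $B'\supseteq A$ be the set of variables active at every cell. By Theorem 1, all minimal separators of non-adjacent pairs in $B'$ are revealed at every cell, and so lie in $B'$. Hence $B'$ is collapsible and contains $B$. Each vertex of $B^\circ$ has two non-adjacent neighbours in $B$ and lies in all their separators, so it is always revealed.

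Conversely, $(T_0,x_{B^\circ})$ couples a non-adjacent pair $\{u,v\}$ only if $u,v\in B$. Each vertex of a minimal $uv$-separator $S$ is interior to a chordless path from $u$ to $v$. This path stays in $B$, because the components of $G_{V\setminus B}$ have complete neighbour sets. Thus $S\subseteq B^\circ$. The statistic is a list of functions of single variables that includes $x_S$, so it splits along $S$. ∎

## 4. Gaussian graphical models

Let the model now consist of the laws $N(\mu,K^{-1})$, where $\mu\in\mathbb R^V$ is arbitrary and $K_{uv}=0$ for non-adjacent $u,v$. We take Lemma 1(c) as the definition: a measurable statistic $T$ is collapsible if $q\,E_q(p/q\mid T)$ is a density in the model whenever $p$ and $q$ are. Statistics that generate the same $\sigma$-field up to null sets are identified. Collapsible sets and $h(A)$ are given by the same graph criteria as for discrete graphical models.

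For a subspace $U\subseteq\mathbb R^V$, let $T_U$ record $\ell^\top x$ for all $\ell\in U$. For $B\subseteq V$, let $D_1,\ldots,D_r$ be the components of $G_{B\setminus B^\circ}$. Adjacent simplicial vertices have the same closed neighbourhood, so each $D_j\cup N_{G_B}(D_j)$ is complete.

**Theorem 4.** *A measurable statistic is collapsible if and only if it equals $T_U$ with*
$$U=\mathbb R^{B^\circ}\oplus U_1\oplus\cdots\oplus U_r \tag{5}$$
*for a collapsible set $B$ and subspaces $U_j\subseteq\mathbb R^{D_j}$. If a linear target $T_{U_0}$ involves exactly the variables in $A$, its minimal collapsible statistic is obtained by taking $B=h(A)$ and letting $U_j$ be the coordinate projection of $U_0$ onto $D_j$.*

*Proof.* Suppose that (5) holds. Integrating out a component with a complete neighbour set creates no new edge. So the density of $x_B$ is the product of a density of $x_{B^\circ}$ that is Markov for $G_{B^\circ}$ and the regressions of each $x_{D_j}$ on its neighbours in $G_B$. Passing to $T_U$ replaces each $x_{D_j}$ by a linear function of it. The log density of $T_U$, viewed as a function of $x$, is therefore a quadratic with no term $x_ux_v$ for non-adjacent $u,v$. Since $E_q(p/q\mid T_U)$ is a ratio of two such densities, $T_U$ is collapsible.

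Conversely, let $T$ be collapsible. We first show that it is linear. Let $U$ consist of the $\ell$ for which $\ell^\top x$ is almost surely a function of $T$. Take $q=N(0,I)$ and $p=N(\ell,I)$, and put $\rho=E_q(p/q\mid T)$. Then $\log\rho$ is a polynomial of degree at most two. By Jensen's inequality, all positive and negative integer moments of $\rho$ are finite. So $\log\rho$ is affine, and hence a function of $T_U$.

If $\ell\perp U$, this gives $\rho=E_q(p/q\mid T_U)=1$. By uniqueness of moment generating functions, $Y=T_{U^\perp}$ is independent of $T$ under $q$. For bounded $f(T)$, the difference $f(T)-E_q\{f(T)\mid T_U\}$ is then orthogonal to all products of a bounded function of $T_U$ and a bounded function of $Y$. It therefore vanishes, and $T=T_U$.

The case $U=0$ is (5) with $B=\emptyset$. Otherwise, let the rows of a matrix $M$ be a basis of $U$. Taking $p,q$ centred, with precisions $2K$ and $K$, shows that
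$$M^\top(MK^{-1}M^\top)^{-1}M$$
vanishes at non-adjacent pairs for every $K$ in the model. Let $\beta\subseteq V$ index a basis of the columns of $M$, and put $W=M_\beta^{-1}M$. Multiply the rows and columns of $K$ outside $\beta$ by $\lambda$, and let $\lambda\to\infty$. It follows that
$$W^\top\{(K^{-1})_{\beta\beta}\}^{-1}W \tag{6}$$
vanishes at non-adjacent pairs. We draw two conclusions.

First, every basis $\beta$ is a collapsible set. To see this, let $K$ be $I$ minus a small positive multiple of the adjacency matrix. The $\beta\times\beta$ block of (6) is a Schur complement of $K$. Its entry at a non-adjacent pair is minus a sum of positive weights, one for each walk joining the pair with interior outside $\beta$. There can be no such walk.

Second, every circuit, meaning a minimal dependent set of columns, is complete. Given $u,v$ in a circuit, extend the circuit with $v$ removed to a basis $\beta$. For $K=I$, the $(u,v)$ entry of (6) is $W_{uv}\ne0$.

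Let $B$ index the non-zero columns of $M$. Let $u,v\in B$ be non-adjacent, so that their columns are independent, and let $z$ lie in a minimal $uv$-separator. Every basis containing $u,v$ is collapsible and so contains $z$. Thus column $z$ is not in the span of the others; that is, $z$ belongs to $B$ and to no circuit. It follows that $B$ is collapsible and that no circuit meets $B^\circ$. Every circuit is then a single vertex outside $B$ or a subset of one $D_j$. Since $\ker M$ is spanned by vectors supported on circuits, its orthogonal complement $U$ has the form (5).

Finally, the subspace proposed for $T_{U_0}$ has the form (5) and contains $U_0$. Let $U'\supseteq U_0$ also have this form, with set $B'$ and components $D'_i$. Then $B'\supseteq h(A)=B$ and $B'^\circ\supseteq B^\circ$. Each non-empty $D'_i\cap B$ consists of mutually adjacent simplicial vertices of $G_B$, so it lies in one $D_j$. For $\ell\in U_0$, the projection of $\ell$ onto $D_j$ is therefore a vector supported on $B'^\circ$ plus projections of $\ell$ onto some of the $D'_i$. All of these belong to $U'$, which proves minimality. ∎

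## 5. Discussion

The separator criterion of Heng et al. (2025) is the marginal case of a criterion for every statistic, once containing a separator is replaced by splitting along it. When the target is a full margin, Corollary 1 shows that no pooling or skipping rule gives a smaller collapsible statistic than their minimal collapsible set. For scores and subgroup targets, a strictly smaller one may exist, and Algorithm 1 finds it. Two phases of measurement always suffice for collapsibility, since the choice of auxiliary variables never needs to depend on their own values.

Some questions remain. The polynomial bound is proved only for graphical models, because a general generating class can have exponentially many minimal non-faces. We have not optimized this bound or studied the algorithm numerically. Mixed graphical models, in which the linear summaries of Section 4 could vary with the discrete context, are not covered by our results.

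## References

Asmussen, S. & Edwards, D. (1983). Collapsibility and response variables in contingency tables. *Biometrika* **70**, 567–578.

Barndorff-Nielsen, O. E. (1978). *Information and Exponential Families in Statistical Theory*. Chichester: Wiley.

Barndorff-Nielsen, O. E. & Koudou, A. E. (1995). Cuts in natural exponential families. *Theory Probab. Appl.* **40**, 220–229.

Frydenberg, M. (1990). Marginalization and collapsibility in graphical interaction models. *Ann. Statist.* **18**, 790–805.

Heng, P., He, S., Sun, Y. & Guo, J. (2025). Revisiting Madigan and Mosurski: collapsibility via minimal separators. arXiv:2510.09024.

Ip, E. & Wang, Y. J. (n.d.). Cuts for multinomial distribution. Manuscript.

Jackson, L. F., Gray, A. G. & Fienberg, S. E. (2008). Sequential category aggregation and partitioning approaches for multi-way contingency tables based on survey and census data. *Ann. Appl. Statist.* **2**, 955–981.

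Madigan, D. & Mosurski, K. (1990). An extension of the results of Asmussen and Edwards on collapsibility in contingency tables. *Biometrika* **77**, 315–319.

Takata, K. (2010). Space-optimal, backtracking algorithms to list the minimal vertex separators of a graph. *Discrete Appl. Math.* **158**, 1660–1667.

Wang, X., Guo, J. & He, X. (2011). Finding the minimal set for collapsible graphical models. *Proc. Amer. Math. Soc.* **139**, 361–373.

Wermuth, N. & Cox, D. R. (1998). On the application of conditional independence to ordinal data. *Int. Statist. Rev.* **66**, 181–199.
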